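# Which Event Queries Can Be Discovered Efficiently? A Trichotomy for Classes of Subsequence-Queries Closed under Generalisation and Twinning

Claude

*Autonomous unpublished manuscript*

## Abstract

For subsequence-queries with wildcards and gap-size constraints (swg-queries), discovering a descriptive query is known to be as hard as matching a query in a trace. We determine which query classes are tractable. Our classification covers every recursively enumerable class that is closed under generalising a query, dropping its upper bounds, and splitting a twice-occurring variable into two adjacent ones ("twinning"). We assume FPT ≠ W[1] and take the length of a shortest matching trace as the parameter.

Matching is in polynomial time if and only if the class has bounded treewidth, and this boundary already holds for traces over two types. Over an unbounded set of types, matching is fixed-parameter tractable if and only if the class has bounded treewidth *after its permutation blocks are contracted*. Otherwise it is W[1]-hard. All three cases occur, and the same trichotomy holds for discovery if membership in the class is decidable in polynomial time. We also show that matching without window and gap-size constraints is NP-complete over two types.

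**Keywords and phrases** event queries on traces, learning descriptive queries, parameterised complexity, treewidth, permutation patterns

## 1 Introduction

Event queries describe situations of interest in a stream of events. Since users can rarely write such queries by hand, one would like to infer them from historic traces. Kleest-Meißner, Sattler, Schmid, Schweikardt and Weidlich [16] put this task on a formal basis. Their *swg-queries* are strings of types and variables that are matched as subsequences, subject to a window and to bounds on the gaps.

They showed that, for a class $Q$ with mild closure properties, computing a descriptive query from $Q$ and matching a query from $Q$ reduce to each other. They then analysed matching for a list of numerical parameters, leaving open the case without gap-size constraints. Their equivalence holds class by class, so it raises a more basic question: *which classes are tractable?*

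For conjunctive queries of bounded arity, Grohe [11] answered the corresponding question. Polynomial time and fixed-parameter tractability coincide there, and both are governed by treewidth. Event queries behave differently.

**Example 1.1.** Suppose that a trace records, for each event, the job it belongs to. The query $x\,y\,z\;y\,z\,x$ asks for three jobs that appear in one order and later in another. Such *permutation queries* have unbounded treewidth, yet we will see that they can be matched in fixed-parameter time. Now allow a single type $\mathtt a$, say an alarm, as in $x\,y\,\mathtt a\,z\;y\,z\,x$. Matching becomes W[1]-hard.

In this paper, we show that permutations are the *only* source of fixed-parameter tractability beyond treewidth, for all classes that are closed in the sense of the abstract. We define the *width* of a query as the treewidth of a natural graph. Its *core width* is the width that remains when each part shaped like a permutation query is contracted to a single variable. Table 1 shows the result.

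| Closed class | Matching and discovery |
|---|---|
| bounded width | polynomial time |
| unbounded width, bounded core width | fixed-parameter tractable, but not in polynomial time |
| unbounded core width | W[1]-hard |

**Table 1.** The trichotomy, assuming FPT ≠ W[1]. The exact hypotheses are in Theorem 2.6.

The algorithms for matching need no closure property, while the lower bounds do. Closing a class does not change which row its widths put it in (Lemma 2.5).

Later work on swg-queries has extended the language [10, 17] or studied gap constraints without variables [2, 8, 18]. Bounded treewidth is known to suffice for matching Angluin-style patterns [22] and permutation patterns [1, 3], and the upper bound in the first row is of this standard kind.

The closest earlier work is on permutation patterns. Matching them is NP-complete [4], which carries over to set partitions [12] and to gap-free queries over unboundedly many types. Guillemot and Marx [13] proved it fixed-parameter tractable, and our algorithm adapts theirs. Several variants are W[1]-hard: coloured and three-dimensional patterns [13], and patterns with adjacencies or with one prescribed point [5, 21]. These reductions design their own patterns. Jelínek and Kynčl [14] and Jelínek, Opler and Pekárek [15] separate P from NP-complete for principal classes and grid classes of permutations. From them we take the ideas of passing values along monotone sequences and of pinning points by inflating them.

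Our main contribution is the matching lower bound, which must work with whatever queries a class happens to contain. We route a hard problem through an arbitrary query of large core width, using the immersion theorem of Chudnovsky, Dvořák, Klimošová and Seymour [6]. We then show that a match can leave its intended place only by collapsing a permutation block, and a core has no block left to collapse.

Section 2 defines the two widths and states the trichotomy. Section 3 contains the algorithms and the transfer to discovery, and Section 4 the lower bounds. Section 5 concludes.

## 2 Traces, Queries and Cores

Let $[n]=\{1,\dots,n\}$. We fix disjoint, countably infinite sets of *types* and *variables*. A *trace* is a non-empty string of types.

An *swg-query* $q=(s,w,c)$ consists of a string $s$ of $\ell$ types and variables, a window size $w$, and gap-size constraints $(c_i^-,c_i^+)$ for $i<\ell$. Both $w$ and the $c_i^+$ may be $\infty$. Its *size* is $\|q\|:=\ell+\sum_i c_i^-$, and we require $\|q\|\le w$. A *match* of $q$ in a trace $t$ is a map $e:[\ell]\to[|t|]$ such that

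- $t[e(i)]=s[i]$ if $s[i]$ is a type, and $t[e(i)]=t[e(j)]$ if $s[i]=s[j]$;
- $c_i^-\le e(i+1)-e(i)-1\le c_i^+$ for all $i<\ell$, and $e(\ell)-e(1)<w$.

We write $t\models q$ if a match exists. Thus $\|q\|$ is the length of a shortest matching trace. A query is *gap-free* if $w=\infty$ and all constraints are $(0,\infty)$. In that case $\|q\|=\ell$.

The problem **$Q$-Match** asks whether $t\models q$, for a given $q\in Q$ and $t$. The problem **$Q$-CompDescQuery** receives a sample of traces, a support threshold and $(\ell,w,c)$. Among the queries in $Q$ with these parameters that match the required fraction of the sample, it asks for one whose set of matching traces is inclusion-minimal. We parameterise both problems by $\ell+\sum_i c_i^-$.

A variable is *repeated* if it occurs at least twice, and a *wildcard* otherwise. The *skeleton* of $q$ is the sequence of positions that carry a type or a repeated variable. For neighbours $p<p'$ in the skeleton, let
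$$\mathrm{lo}=\sum_{p\le i<p'}(c_i^-+1),\qquad \mathrm{hi}=\sum_{p\le i<p'}(c_i^++1).$$
We call $p$ and $p'$ *tied* if $\mathrm{hi}<\infty$. For $w=\infty$, a match amounts to a placement of the skeleton that respects the symbols, keeps neighbours at a distance in $[\mathrm{lo},\mathrm{hi}]$, and leaves enough room at both ends of $t$ for the outer wildcards.

**Definition 2.1.** The vertices of the graph $G(q)$ are the skeleton positions and the repeated variables. Its edges join skeleton neighbours, and they join each variable to its occurrences. The *width* of $q$ is the treewidth of $G(q)$.

**Definition 2.2.** A variable is *loose* if it occurs exactly twice and neither occurrence is tied to a neighbour. A *block* is a non-empty set of loose variables whose first occurrences are consecutive in the skeleton and whose second occurrences are consecutive as well.

The union of two intersecting blocks is a block, so the maximal blocks partition the loose variables. The *core* $q^\circ$ keeps one variable of each maximal block and replaces the occurrences of the others by wildcards. The *core width* of $q$ is the width of $q^\circ$.

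Passing to the core does not change which positions are tied, so all blocks of $q^\circ$ are singletons. Unlike the core of a conjunctive query, $q^\circ$ need not be equivalent to $q$.

**Example 2.3.** Let $T_r$ be the gap-free query that lists the variables $x_{ab}$, for $a,b\in[r]$, first row by row and then column by column. Its graph has an $r\times r$ grid minor, so its width is at least $r$. All variables form one block, so its core width is 2.

Now insert one type after the first row. A block with at least two variables contains two that are neighbours in row order. By the column order, it then meets both the first and the last row, which the type makes impossible. So the new query is its own core and has core width at least $r$.

To *inflate* a twice-occurring variable by a permutation $\pi$ of $[m]$ means to replace its two occurrences by $x_1\cdots x_m$ and $x_{\pi(1)}\cdots x_{\pi(m)}$, with fresh variables $x_i$. We call these two strings the *sides*. New gaps get the constraint $(0,\infty)$, and old gaps keep theirs. *Twinning* is inflation by $12$ or $21$. The permutations obtainable by repeated twinning are the *separable* ones.

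**Definition 2.4.** A class of queries is *closed* if it is closed under

1. renaming variables, and replacing the symbol at one position by a wildcard (the 1-grained generalisations of [16]);
2. replacing $w$ or one $c_i^+$ by $\infty$;
3. twinning, in queries with $w=\infty$.

Condition 2 is void for gap-free classes. Examples of closed classes are the gap-free queries without types, the queries with at most $r$ positions that carry a type, and the queries in which no variable occurs more than $r\ge2$ times.

**Lemma 2.5.** *The smallest closed class containing $Q$ has bounded width (bounded core width) if and only if $Q$ has.*

*Proof.* Generalising $q$ turns $G(q)$ into a minor. Subpermutations of separable permutations are separable. Hence every $q'$ in the closure has a skeleton that arises from some $q\in Q$ by generalising and then inflating variables by separable permutations.

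Call the first and last positions of the two sides the *corners*. A separable permutation with at least two points arises by inflating $12$ or $21$ by two smaller ones. By induction, its graph has a tree-decomposition of width at most 7 with all four corners in one bag. In a decomposition of the uninflated graph, replace each inflated variable and its occurrences by the corners, and attach these decompositions. This increases the width by at most a constant factor.

For core width, note that the surviving descendants of a block of $q$ form a block of $q'$. If we keep only one of them for each maximal block of $q$, we obtain a query that arises from $q^\circ$ in the way just described. The graph of the core of $q'$ is a minor of its graph. ∎

**Theorem 2.6 (Trichotomy).** *Let $Q$ be a recursively enumerable, closed class of swg-queries.*

*(a) If $Q$ has bounded width, then $Q$-Match is in P.*

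*(b) If $Q$ has unbounded width, then $Q$-Match is not in P unless FPT = W[1]. This holds even for queries without types and traces over two types.*

*(c) If $Q$ has bounded core width, then $Q$-Match is in FPT.*

*(d) If $Q$ has unbounded core width, then $Q$-Match is W[1]-hard, where the number of types in the trace is unbounded.*

*If membership in $Q$ is decidable in polynomial time, then the same bounds hold for $Q$-CompDescQuery, with hardness under fpt Turing reductions.*

The closure of the queries $T_r$ falls under both (b) and (c), so the middle row of Table 1 is inhabited.

## 3 Discovery of Queries of Bounded Core Width

Throughout, $f$ denotes a computable function that may change from one statement to the next.

### 3.1 An Algorithm for Matching Blocks

A *diagram* is a finite set of coloured points with two linear orders. Embeddings of diagrams preserve colours and both orders. An *$r$-grid* is a partition of each order into $r$ intervals, called *strips*, such that every strip of the first order meets every strip of the second.

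We use the theorem of Marcus and Tardos [19] in the following form. There is a computable $\mu_r$ such that every $p\times p$ zero-one matrix with more than $\mu_rp$ ones can be cut into $r\times r$ contiguous submatrices that each contain a one. The next lemma is the method of Guillemot and Marx [13], with colours added.

**Lemma 3.1.** *Given $r$ and diagrams $\Pi,\Theta$, we can in time $f(r,|\Pi|)\cdot|\Theta|^{O(1)}$ either establish that $\Theta$ has an $r$-grid or decide whether $\Pi$ embeds in $\Theta$.*

*Proof.* We maintain a partition of both orders of $\Theta$ into strips, starting with singletons. A *cell* is a non-empty intersection of two strips, one from each order. As long as possible, we merge two adjacent strips whose union would contain at most $3\mu_r$ cells. This never increases the number of cells in another strip.

Suppose that the process stops while the larger partition has $p\ge2$ strips. Then there are more than $3\mu_r\lfloor p/2\rfloor\ge\mu_rp$ cells, so $\Theta$ has an $r$-grid.

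Otherwise the process ends with one cell, and we run a dynamic program along it. A *placement* maps a subset $X$ of $\Pi$ to cells and weakly preserves both orders of strips. It is *realisable* if some embedding of $X$ sends every point into its cell. Join two points of $X$ if their cells share a strip. Different components of this graph use different strips, so a placement is realisable if and only if each of its components is.

Every strip has at most $3\mu_r$ cells, so there are at most $f(r,|\Pi|)\cdot|\Theta|$ connected placements at each stage. Initially, a connected placement is realisable if and only if it places one point on a point of the same colour. After a merge, it is realisable if and only if one of its at most $2^{|X|}$ refinements to the previous stage is a realisable placement. At the end, we look up the placement of all of $\Pi$. ∎

Let $B$ be a block, and let $I<J$ be intervals of positions of $t$. We say that $B$ *fits* $(I,J)$ if its first occurrences can be placed in $I$ and its second occurrences in $J$, in order and with equal types for equal variables, so that neighbours on each side have distance at least $\mathrm{lo}$.

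Number the occurrences on each side of $B$, starting at 1, so that neighbours differ by exactly $\mathrm{lo}$. The largest number used is the *extent* of $B$. It is at most $\|q\|$.

**Lemma 3.2.** *Whether a block of extent $m$ fits $(I,J)$ is decidable in time $f(m)\cdot|t|^{O(1)}$.*

*Proof.* Let $\Theta$ consist of

- a black point $(i,j)$ for all $i\in I$, $j\in J$ with $t[i]=t[j]$;
- a red point $(i,0)$ for each $i\in I$, and a blue point $(0,j)$ for each $j\in J$.

Order the points lexicographically by $(i,j)$ and by $(j,i)$. Define $\Pi$ likewise. It has a black point for each variable, whose coordinates are the numbers of its two occurrences, and red and blue points up to the largest number on the respective side.

Between black points $(i,j)$ and $(i',j')$, the first order has exactly $|i'-i|$ red points and the second exactly $|j'-j|$ blue points. So an embedding of $\Pi$ in $\Theta$ shows that $B$ fits. Conversely, if $B$ fits, we obtain an embedding by using, for each black point $(i,j)$, the required number of consecutive red points from $(i,0)$ on and of blue points from $(0,j)$ on.

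Apply Lemma 3.1 with $r=3m^2+1$. It remains to show that $B$ fits if $\Theta$ has an $r$-grid.

Points in strips $\alpha$ and $\alpha+3$ of the first order have different first coordinates. Otherwise all points of strips $\alpha+1$ and $\alpha+2$ would share their first coordinate, and the two orders would agree on them. But strip $\alpha+1$ meets the last strip of the second order, and strip $\alpha+2$ meets the first. The symmetric statement holds for second coordinates.

For the variable that is $h$-th on the first side and $h'$-th on the second, pick a point in strips $3mh+1$ and $3mh'+1$. The chosen points have positive coordinates, so they are black. They are in the right order and at least $m$ apart in both coordinates. Hence $B$ fits. ∎

**Theorem 3.3.** *Let $q$ have width $d$ and core width $d^\circ$. Apart from reading the input, $t\models q$ can be decided in time $|t|^{O(d+1)}$, and also in time $f(\|q\|)\cdot|t|^{O(d^\circ+1)}$.*

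*Proof.* We may assume $\|q\|\le|t|$. By trying all factors of length $\min(w,|t|)$, we may also assume $w=\infty$.

Matching is now a binary constraint satisfaction problem on $G(q)$. Positions range over $[|t|]$, and variables range over the types in $t$. Dynamic programming over a tree-decomposition [9] gives the first bound. A decomposition of width $O(d)$ can be found in time $2^{O(d)}$ times a polynomial [7, Section 7.6].

For the second bound we use $G(q^\circ)$. Let $x$ be the variable kept from a maximal block $B$. Each occurrence of $x$ now ranges over intervals of $t$. The vertex $x$ ranges over the pairs of intervals that $B$ fits, which we compute by Lemma 3.2, and it must agree with its occurrences. All other vertices keep their domains.

For skeleton neighbours, we measure the distance from the end of one interval to the start of the next, and we impose the bounds that hold at this place in $q$. Next to a block there is no upper bound. So it does not matter where the block lies within its intervals, and the new problem is equivalent to the old one. Its domains have size at most $|t|^4$, and we solve it as before. ∎

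This proves parts (a) and (c) of Theorem 2.6 for matching.

### 3.2 The Complexity of the Query Discovery Problem

**Theorem 3.4** ([16, Theorems 3.4–3.6]). *Let $Q$ satisfy condition 1 of Definition 2.4.*

*(i) $Q$-CompDescQuery can be solved with polynomially many steps, membership tests for $Q$ and calls to $Q$-Match. All of these concern queries with the given $(\ell,w,c)$.*

*(ii) For $q\in Q$, one can decide $t\models q$ in polynomial time from the answer to one instance of $Q$-CompDescQuery with the parameters of $q$. Its sample consists of $t$ and of traces of length $\|q\|$ over the types of $q$ and two arbitrary distinct types.*

Both directions preserve the parameter. Hence the statements on discovery in Theorem 2.6 follow from those on matching.

## 4 The Complexity of the Matching Problem

It remains to prove parts (b) and (d). We reduce from the following problem, which is W[1]-hard with parameter $k$ by a polynomial-time reduction from Clique, and hence also NP-hard [20], [7, Section 14.4].

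**Grid Tiling with ≤.** The input consists of $k\ge2$, $D$, and non-empty sets $R_{ij}\subseteq[D]^2$ for $i,j\in[k]$. The question is whether there are pairs $(a_{ij},b_{ij})\in R_{ij}$ with $a_{ij}\le a_{i+1,j}$ and $b_{ij}\le b_{i,j+1}$ whenever these are defined.

### 4.1 Extracting a Prime Pairing

A *pairing* is a string of variables that each occur exactly twice. We call its variables *chords*, its positions *ends*, and pairs of adjacent ends *links*. The multigraph $H(M)$ of a pairing $M$ has the chords as vertices and the links as edges. Each chord has four *ports*, one to the left and one to the right of each end.

A *pairing in $q$* is obtained by choosing some repeated variables of $q$ and two occurrences of each.

**Lemma 4.1.** *For every $d$, each query of sufficiently large width has a pairing $M$ with $\mathrm{tw}(H(M))>d$ that contains all variables with exactly two occurrences.*

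*Proof.* Suppose that all such pairings have $\mathrm{tw}(H(M))\le d$. By the grid theorem [23], $G(q)$ contains a wall of height $h$, with $h$ as large as we like. This is a subgraph of treewidth $\Omega(h)$ in which all degrees are 2 or 3, and only $O(h^2)$ are 3.

Let $G_1$ be the union of the wall, the skeleton path, and the twice-occurring variables with their edges. Call a variable of degree 3 in $G_1$ a *triple*. Delete one edge at each triple, uniformly and independently at random, and call the result $G_2$. It is the graph of a pairing in $q$ with extra vertices on the path. So it has a tree-decomposition with bags of size at most $b:=2d+3$.

Call a vertex partition $(V_1,S,V_2)$ *balanced for $Z$* if no edge joins $V_1$ and $V_2$ and each $V_i$ contains at most $2|Z|/3$ vertices of $Z$. We use two standard facts [7, Section 7.6]. Since $G_1$ has treewidth $\Omega(h)$, there is a set $Z$ for which all balanced partitions of $G_1$ have $|S|=\Omega(h)$. In contrast, every outcome $G_2$ has a balanced partition for $Z$ with $|S|\le b$.

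Consider such a partition of $G_2$. Call a triple *split* if, in $G_1$, it has neighbours in both $V_1$ and $V_2$. Move to $S$ all split triples and the at most $b$ triples adjacent to $S$. This gives a balanced partition of $G_1$. Hence $\Omega(h)$ triples are split.

Label the neighbours of the triples by the part they lie in. Along the skeleton path, the label changes at most $2b$ times. So only $h^{O(b)}$ labellings are possible, over all outcomes.

Fix a labelling with $\Omega(h)$ split triples. Each of them independently keeps an edge to $V_1$ and an edge to $V_2$ with probability at least $1/3$, and it must then lie in $S$. The probability that at most $b$ of them do so is $2^{-\Omega(h)}$. For large $h$, a union bound gives an outcome without any such partition, a contradiction. ∎

A *module* of a pairing is a non-empty set of chords whose first ends are consecutive and whose second ends are consecutive. A pairing is *prime* if every module is a singleton or contains all chords.

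We decompose a pairing $M$ as follows. Starting with the set $Y$ of all chords, partition $Y$ into at least two modules, using as few as possible. Then recurse on all parts with more than one chord. Choosing one chord from each part of $Y$ gives a *transversal* of $Y$. It is prime, since otherwise we could merge parts. If the transversal is itself a module, then so is $Y$.

**Lemma 4.2.** *If $\mathrm{tw}(H(P))\le d$ for all these transversals $P$, then $\mathrm{tw}(H(M))\le4d+7$.*

*Proof.* The *boundary* of a module consists of the at most four chords that own the extreme ends of its two intervals. By induction, we decompose the subgraph of $H(M)$ on each $Y$ so that, if $Y$ is a module, one bag contains its boundary.

Take a decomposition for a transversal of $Y$. Replace each chord by the boundary of its part, and add the boundary of $Y$, if any, to all bags. Then attach the decompositions of the parts. This covers all edges, because a link between different parts joins boundary chords and corresponds to a link of the transversal. The bags have size at most $4(d+1)+4$. ∎

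A prime pairing may still be one large permutation. We therefore keep a small piece of the query that prevents it from being a block. An *anchor* is a set $A$ of at most four skeleton positions, of one of three kinds:

1. one position that carries a type;
2. three occurrences of one variable;
3. two tied positions, together with further occurrences such that each variable met by $A$ occurs exactly twice in $A$.

**Lemma 4.3.** *For every $d$, the core of each query of sufficiently large core width has a prime pairing $P$ with $\mathrm{tw}(H(P))>d$, and a set $A$ that is empty or an anchor, such that:*

*(i) every chord of $P$ whose variable occurs in $A$ has both ends in $A$ (we call it pinned);*

*(ii) if $P$ is a module, then some chord is pinned, or some position of $A$ lies between two first ends or between two second ends of $P$.*

*Proof.* Lemmas 4.1 and 4.2 give a pairing $M$ in $q^\circ$ and a set $Y$ whose transversals have treewidth greater than $d$. We choose $P$ among these transversals. If $Y$ is not a module, let $A=\emptyset$. Otherwise there are three cases.

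If the variable of some chord in $Y$ has at least three occurrences, include this chord in $P$. Let $A$ consist of its ends and a third occurrence.

If not, but some chord in $Y$ has a tied end, include this chord in $P$ and let $A$ be the anchor of the third kind given by this tie. Property (i) holds because all variables of $Y$ occur exactly twice.

In the remaining case, all chords in $Y$ are loose. Since $|Y|\ge2$, the set $Y$ is not a block of $q^\circ$. So some further skeleton position $p$ lies inside one of the two intervals of $Y$. It is not an end of $M$, because $Y$ is a module. Hence it carries a type or a variable with at least three occurrences, and this variable is not in $Y$.

Let $A$ be an anchor of the first or second kind that contains $p$. The two extreme ends of the interval belong to different parts, since a part containing both would be all of $Y$. Include their chords in $P$. ∎

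### 4.2 Routing a Grid through a Pairing

A *$k$-layout* is a pairing with distinguished chords $u_{ij}$ for $i,j\in[k]$, called *terminals*, and with a system of wires. A *wire* is an alternating sequence of links and non-terminal chords. It starts and stops with a link, contains at least one chord, and enters each of its chords at one end and leaves at the other. There is one wire

- from the right port of the first end of $u_{ij}$ to the left port of the first end of $u_{i+1,j}$, for all $i<k$ and $j$;
- from the right port of the second end of $u_{ij}$ to the left port of the second end of $u_{i,j+1}$, for all $i$ and $j<k$.

Altogether, each non-terminal chord occurs at most once in the wires. The links of the wires are called *used*.

**Lemma 4.4.** *For every $k$ there is a $d$ with the following property. Let $P$ be a pairing with $\mathrm{tw}(H(P))>d$ and at most eight marked links. Then we can choose $k^2$ terminals and inflate every other chord by $12$, $21$ or $2143$, so that the result is a $k$-layout in which no marked link is used.*

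*Proof.* An *immersion* maps vertices injectively to vertices, and edges to pairwise edge-disjoint paths that avoid the images of non-incident vertices. By [6, Theorem 1.2], for every $g$, each 4-edge-connected multigraph of sufficiently large treewidth contains an immersion of the $g\times g$ grid.

Add to $H(P)$ a marked edge from the last end to the first. The resulting graph $H$ is connected and 4-regular, so all its edge cuts are even. Suppose that it has a cut of two edges. Both sides are then connected. On each side, replace the two cut edges by one edge between their endpoints. This gives smaller connected 4-regular graphs $H_1$ and $H_2$, both immersed in $H$, and
$$\mathrm{tw}(H)\le\max(\mathrm{tw}(H_1),\mathrm{tw}(H_2),3).$$
By repeating this, we reach a 4-edge-connected graph of treewidth greater than $d$. So for large $d$, the graph $H$ contains an immersion of a large grid.

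Let $K=k^2$. Among ten disjoint subgrids of the shape $\{3,\dots,4K+2\}\times\{-1,\dots,2K\}$, the image of one avoids all marked edges. The terminals are the images of its points $(4h,0)$ for $h\in[K]$.

The four grid edges at $(4h,0)$ correspond to the four ports of the terminal. Continue the left, upper and right edge upwards in columns $4h-1$, $4h$ and $4h+1$. Continue the lower edge along row $-1$ and then upwards in column $4h+2$. Every port now has its own column.

Fewer than $2K$ pairs of ports have to be connected. Connect the $i$-th pair by following both columns up to row $i$, and then following this row. In $H$ we obtain edge-disjoint walks between the required ports. Each has at least one inner vertex, and no inner vertex is a terminal.

A visit of a walk to a non-terminal chord joins two of its ports, and different visits use different ports. Extend this to a partition of the four ports into two pairs. Depending on the partition, we inflate the chord to the following *gadget*.

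- If the two left ports are paired, use $yz\cdots yz$. Then $y$ joins the left ports and $z$ the right ports.
- If each left port is paired with the right port of the other end, use $yz\cdots zy$. Again $y$ and $z$ each join one pair.
- If the two ports of each end are paired, use $y_1z_1z_2y_2\cdots z_1y_1y_2z_2$. The ports of the first end are joined by $y_1$, the link $y_1y_2$ and $y_2$. Those of the second end are joined by $z_1$, the link $z_1z_2$ and $z_2$.

This turns the walks into wires. ∎

All three gadgets are separable. A *zone* of a layout is a maximal run of ends connected by used links. Each non-terminal end lies on at most one used link. So a zone consists either of one or two non-terminal ends, or of one terminal end with at most one non-terminal end on either side. No zone contains both ends of a chord, because every wire connects two different terminals.

Now fix a $k$-layout and an instance of Grid Tiling with ≤. We give each chord a set of *options*, and each option has a *key* at each end of the chord.

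- The options of $u_{ij}$ are the pairs $(a,b)\in R_{ij}$. The key is $a$ at the first end and $b$ at the second.
- The options of a non-terminal chord are the numbers $v\in[D]$. The key at an end is $-v$ if a wire traverses the used link at this end from right to left, and $v$ otherwise.

An *entry* is an end together with an option of its chord. Let $\Lambda$ list all entries, sorted by zone, then by key, then by the position of the end, with remaining ties broken arbitrarily. A *solution* chooses one option for each chord so that the resulting entries appear in $\Lambda$ in the order of their ends.

**Lemma 4.5.** *There is a solution if and only if the Grid Tiling instance is positive.*

*Proof.* Entries from different zones are always in the right order. So a choice is a solution if and only if, on each used link, the left key is at most the right key.

Links at terminals are traversed from left to right. By the choice of signs, the condition therefore says that values do not decrease along a wire. A wire thus enforces $a_{ij}\le v_1\le\dots\le v_r\le a_{i+1,j}$, or the same for $b_{ij}$ and $b_{i,j+1}$. Suitable values $v_1,\dots,v_r$ exist if and only if the outer inequality holds. ∎

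### 4.3 The Boundary of Polynomial Time

*Proof of Theorem 2.6(b).* Take an instance of Grid Tiling with ≤. Enumerate $Q$ until a query appears that has a pairing for which the conclusion of Lemma 4.4 holds. By Lemma 4.1 this search terminates, and it depends only on $k$.

Drop the window and all upper bounds, and turn all positions outside the pairing into wildcards. By twinning, we obtain a query in $Q$ whose skeleton is a $k$-layout. Let $n=|\Lambda|$, and identify entries with their indices in $[n]$.

A *test* is a pair $(\varphi,\psi)$ of functions $[n]\to\{0,1\}$. A pair $(\alpha,\beta)$ *passes* it if $\varphi(\alpha)=\psi(\beta)$. We give each chord $e$ the following tests.

- For each option of $e$, take the indicator functions of its two entries.
- In addition, take the indicator function of the set of all entries at the first end of $e$, together with the constant 1.

A pair passes all tests of $e$ if and only if it is the pair of entries of an option of $e$. Let $\tau_e$ be the number of these tests.

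Inflate $e$ by the identity permutation of length $n^2\tau_e$. Keep every $n$-th new variable and turn the others into wildcards. Group the kept variables into $n$ consecutive *rounds* of $\tau_e$ variables, and in each round assign the tests of $e$ to the variables. The resulting query $q'$ is in $Q$ and contains no types.

The trace $t$ has length $\|q'\|+n-1$. Let $\hat p=p+\sum_{i<p}c_i^-$. The maps that satisfy the gap-size constraints of $q'$ are exactly the maps $p\mapsto\hat p+\alpha_p-1$ with
$$1\le\alpha_1\le\alpha_2\le\dots\le n.$$
The intervals $[\hat p,\hat p+n-1]$ of the skeleton positions are pairwise disjoint. For a variable with test $(\varphi,\psi)$, write the table of $\varphi$ into the interval of its first occurrence and the table of $\psi$ into that of its second. Fill the rest of $t$ with 0. Then $t\models q'$ if and only if some non-decreasing sequence $\alpha$ lets every variable pass its test.

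A solution yields such a sequence: give all positions that stem from an end the entry chosen for this end.

Conversely, a non-decreasing sequence changes its value at most $n-1$ times. So each chord has a round in which $\alpha$ is constant on both sides. These two values pass all tests, so they are the entries of an option. The entries chosen in this way are distinct and non-decreasing in the order of the ends. Hence they form a solution.

The reduction takes time $f(k)\cdot D^{O(1)}$. By Lemma 4.5, a polynomial-time algorithm for $Q$-Match would put Grid Tiling with ≤ into FPT. ∎

This also answers the question on gap-free queries from [16].

**Corollary 4.6.** *Matching gap-free queries is NP-complete, even for traces over two types and queries without types in which each variable occurs at most twice.*

*Proof.* Membership in NP is clear. For hardness, we write down a $k$-layout directly. List the ends of the terminals, and for each wire add one chord with its ends at the two required ports. The reduction above then runs in polynomial time. ∎

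### 4.4 The Boundary of Fixed-Parameter Tractability

In the previous proof, long runs of wildcards kept every chord in place. This is no longer possible, because the query must now depend on $k$ alone. Instead, we give each chord a recognisable shape.

Two chords are in *increasing position* if they read $xy\cdots xy$, and in *decreasing position* if they read $xy\cdots yx$. Let $L(a,b)$ be the separable permutation that consists of $a$ decreasing runs of length $b$, with the runs in increasing position. Its longest increasing and decreasing subsequences have lengths $a$ and $b$.

*Proof of Theorem 2.6(d).* Take an instance of Grid Tiling with ≤. Enumerate $Q$ until a query $q$ appears whose core has $P$ and $A$ as in Lemma 4.3, such that the conclusion of Lemma 4.4 holds for the following marking. We mark all links of $P$ that touch or pass over a position of $A$. There are at most eight, so the search terminates.

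All links at a pinned chord are marked. Hence such a chord is not a terminal, and no wire enters its gadget. Remove these gadgets and call the remaining $k$-layout $N$. Let $e_1,\dots,e_m$ be its chords.

**The query.** Put $\rho=m+1$ and $\lambda=m\rho+1$. Let $\pi_h$ arise from $L(\rho,\rho)$ by inflating each point by $L(\lambda^h,\lambda^{m+1-h})$. We call these $\rho^2$ parts the *patches* of $\pi_h$. The permutation $\pi_h$ is separable. Its longest increasing and decreasing subsequences have lengths $\rho\lambda^h$ and $\rho\lambda^{m+1-h}$.

Start from $q^\circ$. Drop the window and all upper bounds, except those between the two tied positions if $A$ is of the third kind. Turn all positions outside $P$ and $A$ into wildcards. By Lemma 4.3(i), every unpinned chord is now a variable with exactly two occurrences. Inflate these chords to obtain $N$, and then inflate each $e_h$ by $\pi_h$. The resulting query $q'$ is in $Q$ and depends only on $k$.

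**The trace.** We build $t$ from $\Lambda$ in three steps.

1. For each option of $e_h$, replace its two entries by the two sides of a copy of $\pi_h$, written with fresh types. These copies form the *box* of $e_h$. Each zone is now a factor of the trace.
2. No used link passes over a position of $A$. So we can insert copies of these positions between the zones, in the order given by $q'$. A type of $q'$ is copied unchanged, and each variable of $A$ gets one fresh type.
3. Insert $F$ *fillers* between any two neighbouring symbols and at both ends. Each filler is a fresh type. Here $F\ge\|q'\|$, and $F\ge\mathrm{hi}$ if $A$ contains a tie. As the only exception, the copies of the two tied positions get just $\mathrm{lo}-1$ fillers between them.

The construction takes time $f(k)\cdot D^{O(1)}$. A solution yields a match: map each $\pi_h$ onto the copy for the chosen option, and map $A$ onto its copy.

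Conversely, fix a match of $q'$ in $t$. We extract a solution in three claims. Note that no skeleton position is mapped to a filler.

**Claim 1.** *Every position of $A$ is mapped to its own copy. All other repeated variables are mapped into boxes.*

An anchor of the first kind carries a type that occurs only once in $t$. For the second kind, only one type occurs three times in $t$. For the third kind, the copies of the tied positions are the only non-fillers at distance at most $\mathrm{hi}$, and the further occurrences then have only one possible image. Since $A$ uses up its copies, only the boxes remain for the other variables.

**Claim 2.** *For each $h$, some variable of $\pi_h$ is mapped into the box of $e_h$ or into the box of a terminal.*

Assign to each patch of $\pi_h$ a box that receives at least a fraction $1/m$ of its variables. Since $\rho^2/m>\rho$, more than $\rho$ patches are assigned the same box, say that of $e_g$. Monotone subsequences of $L(\rho,\rho)$ have length at most $\rho$. So two of these patches are in increasing position, and two are in decreasing position.

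Suppose that $e_g$ is not a terminal. Its keys at each end are $v$ throughout or $-v$ throughout. So the copies in its box are pairwise in increasing position, or pairwise in decreasing position. Take two of our patches that are in the opposite position. If a variable from each of them is mapped into this box, then both land in the same copy.

Hence a fraction $1/m$ of one patch is mapped into a single copy of $\pi_g$. This part of the patch meets at least $\lambda^h/m$ runs, and it has at least $\lambda^{m+1-h}/m$ points in one run. Therefore
$$\lambda^h/m\le\rho\lambda^g\qquad\text{and}\qquad\lambda^{m+1-h}/m\le\rho\lambda^{m+1-g}.$$
As $\lambda>m\rho$, we get $g=h$, which proves the claim.

For each chord $e$ of $N$, fix a variable as in Claim 2 and call it the *representative* of $e$. Let $\beta(e)$ be the chord whose box receives it. So $\beta(e)=e$, or $\beta(e)$ is a terminal.

For a terminal $u$, let $X_u$ be the set of unpinned chords of $P$ whose gadget contains a chord $e$ with $\beta(e)=u$. Here a terminal counts as its own gadget.

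**Claim 3.** *$|X_u|\le1$ for every terminal $u$.*

Let $Z$ be the zone of the first end of $u$. Suppose that an end of a chord $r$ of $P$ lies between the first ends of two members of $X_u$. Then all positions of $q'$ that stem from this end are mapped into $Z$. By Claim 1, $r$ is not pinned.

The gadget of $r$ contains a chord $e$ for which $\beta(e)$ is a terminal. This is clear if $r$ is a terminal. Otherwise, our end of $r$ has become at least two consecutive non-terminal ends of $N$. The zone $Z$ contains a terminal end, so it does not contain two such ends. Let $e$ be a chord of the gadget whose end on this side lies outside $Z$. If $\beta(e)=e$, then the corresponding occurrence of its representative would be mapped outside $Z$. So $\beta(e)$ is a terminal.

The only terminal end in $Z$ is the first end of $u$. Hence $\beta(e)=u$, so $r\in X_u$, and the end we started from is the first end of $r$.

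We have shown that the first ends of $X_u$ are consecutive in $P$. By symmetry, so are the second ends. If $|X_u|\ge2$, then $X_u$ is all of $P$, because $P$ is prime. Then $P$ is a module without pinned chords. By Lemma 4.3(ii), a position of $A$ lies between two first ends or two second ends of $P$. It is therefore mapped into a zone of $u$, contradicting Claim 1. This proves Claim 3.

By Claim 2, $\beta$ maps terminals to terminals, and by Claim 3 it does so injectively. Thus each $X_u$ consists of one terminal, and so $\beta(e)=e$ for all non-terminal chords $e$. The first ends of the terminals lie in different zones, and the match preserves order. So $\beta$ is an order-preserving permutation of the terminals, that is, the identity.

Every representative therefore lies in the copy for an option of its own chord. Since the match preserves order, these options form a solution. Lemma 4.5 completes the proof. ∎

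## 5 Practical Considerations and Concluding Remarks

For closed classes, two structural measures decide the complexity of matching and discovering swg-queries. This gives concrete guidance for choosing the class that a discovery algorithm searches. If polynomial time is required, it must have bounded width. If a fixed polynomial in the length of the traces suffices, it may also contain arbitrary permutation blocks, and no other extension is possible among closed classes. Example 2.3 shows how sharp this boundary is: a single type can turn core width 2 into arbitrarily large core width. The function $f$ in Theorem 3.3 grows quickly, and we have not implemented the algorithm.

Our lower bounds rely on twinning, and we have not classified the classes that lack this closure property. For part (b) of Theorem 2.6, some such assumption is necessary. Append to each $T_r$ at least $f(r^2)$ wildcards, for a non-decreasing $f$ as in Lemma 3.2, and take all generalisations. This class satisfies conditions 1 and 2 of Definition 2.4 and has unbounded width, yet Lemma 3.2 matches it in polynomial time.

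We do not know whether part (d) holds without twinning. It also remains open how fast the optimal exponent must grow with the core width.

## References

1. S. Ahal and Y. Rabinovich. On complexity of the subpattern problem. *SIAM J. Discrete Math.* 22(2), 2008.
2. A. Amarilli, F. Manea, T. Ringleb and M. L. Schmid. Tractable gap-constraint languages for complex event recognition. arXiv:2606.18878, 2026.
3. B. A. Berendsohn, L. Kozma and D. Marx. Finding and counting permutations via CSPs. *Algorithmica* 83, 2021.
4. P. Bose, J. F. Buss and A. Lubiw. Pattern matching for permutations. *Inf. Process. Lett.* 65(5), 1998.
5. M.-L. Bruner and M. Lackner. The computational landscape of permutation patterns. arXiv:1301.0340, 2013.
6. M. Chudnovsky, Z. Dvořák, T. Klimošová and P. Seymour. Immersion in four-edge-connected graphs. *J. Combin. Theory Ser. B* 116, 2016.
7. M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.
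8. J. D. Day, M. Kosche, F. Manea and M. L. Schmid. Subsequences with gap constraints: Complexity bounds for matching and analysis problems. ISAAC 2022.
9. E. C. Freuder. Complexity of k-tree structured constraint satisfaction problems. AAAI 1990.
10. A. Frochaux and S. Kleest-Meißner. Puzzling over subsequence-query extensions: Disjunction and generalised gaps. AMW 2023.
11. M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM* 54(1), 2007.
12. T. Grubb. Pattern matching in set partitions is NP-complete. arXiv:2009.00122, 2020.
13. S. Guillemot and D. Marx. Finding small patterns in permutations in linear time. SODA 2014.
14. V. Jelínek and J. Kynčl. Hardness of permutation pattern matching. SODA 2017.
15. V. Jelínek, M. Opler and J. Pekárek. A complexity dichotomy for permutation pattern matching on grid classes. MFCS 2020.
16. S. Kleest-Meißner, R. Sattler, M. L. Schmid, N. Schweikardt and M. Weidlich. Discovering event queries from traces: Laying foundations for subsequence-queries with wildcards and gap-size constraints. ICDT 2022.
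17. S. Kleest-Meißner, R. Sattler, M. L. Schmid, N. Schweikardt and M. Weidlich. Discovering multi-dimensional subsequence queries from traces – from theory to practice. BTW 2023.
18. F. Manea, J. Richardsen and M. L. Schmid. Subsequences with generalised gap constraints: Upper and lower complexity bounds. CPM 2024.
19. A. Marcus and G. Tardos. Excluded permutation matrices and the Stanley–Wilf conjecture. *J. Combin. Theory Ser. A* 107(1), 2004.
20. D. Marx and A. Sidiropoulos. The limited blessing of low dimensionality. SoCG 2014.
21. M. Opler. Inapproximability of counting permutation patterns. arXiv:2601.05166, 2026.
22. D. Reidenbach and M. L. Schmid. Patterns with bounded treewidth. *Inf. Comput.* 239, 2014.
23. N. Robertson and P. D. Seymour. Graph minors. V. Excluding a planar graph. *J. Combin. Theory Ser. B* 41(1), 1986.
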